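\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\SG}{\textsf{SG}}
\newcommand{\SL}{\textsf{SL}}
\newcommand{\UG}{\textsf{UG}}

\title{Exact Asymptotic Regret of Distributed One-Point Optimization:\\ With a Shared Optimum, Heterogeneous Curvature Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents on a connected network. At each step, every agent observes one noisy value of its own loss on a ball of $\R^d$ and is charged the network's average loss at the point it queried. The losses have continuous Hessians, their average is strongly convex with an interior minimizer, and the noise has bounded fourth moments and known variance bounds. When the minimizer is stationary for every agent, we prove that the locally minimax regret over $K$ steps has leading term $\Gamma\sqrt K$, where $\Gamma$ is the value of a nuclear-norm program in the local Hessians and does not depend on the graph. A decentralized method that learns the Hessians comes arbitrarily close to $\Gamma$, and no method improves on it, even with all observations at hand. For convex losses with a common noise level $\sigma$, identical Hessians are the worst case and cost $\sigma d\sqrt{K/n}$ per agent. Any difference between the Hessians lowers this cost, by a factor of up to $n$, and Hessians of rank $r$ cost at most $\sigma r\sqrt{K/n}$. The gain disappears if the optimum is not shared. Finally, an unknown horizon multiplies the constant by exactly $\sqrt2$ when the noise may be correlated in time. All bounds are asymptotic in $K$, with $n$ and $d$ fixed.
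\end{abstract}

\section{Introduction}

In zero-order optimization, a learner has access to function values only. The most restrictive form is one-point feedback, where each step returns a single value with new noise \citep{spall97,flaxman}. If the learner also pays for the points it tries, then every perturbation made to estimate a gradient has a cost. For a single learner with a smooth and strongly convex loss, the resulting regret is of order $d\sqrt K$ after $K$ steps in dimension $d$ \citep{shamir,hazan}.

In a network, several agents make such measurements on different losses and talk to their neighbors. The usual goal is to imitate a central learner who sees the average loss. Differences between the agents are then a nuisance, which techniques such as gradient tracking \citep{pu} are built to cancel. \citet{mhanna} brought gradient tracking to the one-point setting and obtained a regret of order $\sqrt K$, the order known for a central learner. Among their hypotheses, the local Hessians are continuous and all local gradients vanish at the optimum. We ask what the best possible regret is under these two hypotheses. It turns out that the central learner is the wrong benchmark: the network can beat it by an arbitrarily large factor, and it can do so because its agents differ.

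\subsection{Problem Description}
The agents $1,\dots,n$ choose points in $\X=\{x\in\R^d:\|x\|\le2\}$; other balls follow by rescaling. Their objective is
\[
\F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\E_S f_i(x,S),
\]
with minimizer $x^*$. At step $k$, agent $i$ plays $z_{i,k}\in\X$, observes
\[
y_{i,k}=f_i(z_{i,k},S_k)+\zeta_{i,k},
\]
and exchanges one message with each neighbor. It is charged $c_i(z_{i,k})$, where the cost $c_i$ is either $\F$ or $F_i$. The regret of the network is
\[
R_K=\E\sum_{k=1}^K\sum_{i=1}^n\big[c_i(z_{i,k})-c_i(x^*)\big],
\]
so the regret per agent is $R_K/n$. All queries are charged, including the perturbed ones. An algorithm is \emph{anytime} if it does not use $K$.

\subsection{Function Classes}
We treat three models of an instance $\bF=(F_1,\dots,F_n)$.
\begin{itemize}
\item \SG\ (shared optimum, global cost): $\nabla F_i(x^*)=0$ for every $i$, and $c_i=\F$.
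\item \SL\ (shared optimum, local cost): $\nabla F_i(x^*)=0$ for every $i$, and $c_i=F_i$.
\item \UG\ (unrestricted, global cost): the local gradients at $x^*$ need not vanish, and $c_i=\F$.
\end{itemize}
Model \SG\ corresponds to the setting of \citet{mhanna}. It describes, for instance, agents with different data that one parameter fits optimally.

\begin{table}[t]\small\centering
\begin{tabular}{lll}
\hline
Reference & Setting & Guarantee\\ \hline
\citet{shamir} & one agent, strongly convex, smooth & regret $\Omega(d\sqrt K)$\\
\citet{hazan} & one agent, strongly convex, smooth & regret $\tilde O(d\sqrt{KL/\lambda})$\\
\citet{akhavan} & network with spectral gap $1-\rho$ & error $O\big(d/((1-\rho)\sqrt{\lambda K})\big)$\\
\citet{mhanna} & network, shared optimum & regret $O(\sqrt K)$ at the mean iterate\\ \hline
This paper & \UG & $\sigma d\sqrt{K/n}$, exact\\
This paper & \SG & $\Gamma\sqrt K/n\le\sigma\deff\sqrt{K/n}$, exact\\
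This paper & \SL & $\Gamma\sqrt K/n\le\sigma\sqrt{d\,\deff K/n}$, exact\\ \hline
\end{tabular}
\caption{Related guarantees. The last three rows give the leading term of the locally minimax regret per agent, for a known horizon, a common noise level $\sigma$ and convex losses with continuous Hessians. Here $\deff$ is at most the average rank of the local Hessians. These rows are asymptotic, whereas most earlier bounds hold in finite time.}
\end{table}

\subsection{Related Work}
For one agent, \citet{cope} and \citet{shamir} showed that the order $\sqrt K$ cannot be improved. For general convex losses, \citet{bakhtiari} obtain regret $\tilde O(d^{3/2}\sqrt K)$, and \citet{rajaraman} show that $d\sqrt K$ is out of reach. For strongly convex losses, the worst-case complexity grows with the condition number \citep{obozov}. Our constants contain no condition number because we let $K$ grow in a small neighborhood of one instance.

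Distributed methods with noisy function values are studied by \citet{sahu}, \citet{akhavan}, \citet{mhanna} and \citet{patel}. They combine the local estimates by averaging, and their bounds do not improve when the local Hessians differ. In first-order distributed optimization, such differences increase the communication cost \citep{arjevani}. Our noise model, which allows arbitrary dependence, follows \citet{akhavan}.

Exact regret constants go back to \citet{lai} for stochastic root finding, and to \citet{graves} for problems with logarithmic regret. For a single agent, \citet{yu} give Hessian-dependent bounds on the final error for quadratics. The closest work on constants is the preprint \citet{probe}. It derives sharp $\sqrt K$ constants for a parametric probing problem and computes that a tapered probing schedule loses a factor $\sqrt2$. That factor is a ratio of the Bayes regrets of particular schedules. We prove it as a lower bound against all anytime algorithms.

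We use several classical ideas. The reduction of an experimental design to norm minimization is due to \citet{elfving}; see \citet{sagnol} for vector responses. Weighting redundant estimating equations by matrices is the principle of \citet{hansen}. Estimating Hessians by random perturbation follows \citet{spall00}. Our lower bounds use a posterior form of the van Trees inequality \citep{gill}, which \citet{keskin} used to tie regret to the dispersion of the actions.

\subsection{Contributions}
Under the assumptions of Section~\ref{sec:assumptions}, we identify the leading term $\Gamma\sqrt K$ of the locally minimax regret in all three models (Theorems~\ref{th:upper} and~\ref{th:lower}). The upper bound is attained, up to any $\varepsilon>0$ in the constant, on every connected graph and without knowledge of the Hessians. The lower bound holds for a controller that sees all observations at once.

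We then show that a shared optimum turns heterogeneity into a resource (Theorem~\ref{th:value}). Take convex losses and a common noise level. In \SG, the dimension $d$ is replaced by at most the average rank of the local Hessians. The regret per agent can be as small as $\sigma d\sqrt K/n^{3/2}$, against $\sigma d\sqrt{K/n}$ for a central learner that averages $n$ measurements at each point.

We also determine the price of an unknown horizon. It is exactly $\sqrt2$ when the noise may be correlated in time. For independent noise it lies in $[1,\sqrt2]$, and it tends to $\sqrt2$ as $d/n^2\to\infty$ for convex losses with a common noise level.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. Also $\|x\|_Q^2=x^TQx$, and $\|X\|_p=(\E\|X\|^p)^{1/p}$ for a random $X$. Euclidean projection on $\X$ is $\Pi_\X$. The curvature matrices of an instance are
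\[
H_i=\nabla^2F_i(x^*),\qquad H=\frac1n\sum_iH_i,\qquad Q_i=\nabla^2c_i(x^*),\qquad Q=\sum_iQ_i=nH .
\]
Thus $Q_i=H$ for the global cost and $Q_i=H_i$ for the local cost. Distances between instances are measured in the $C^2(\X)$ norm, and $\mathcal B_r(\bF)$ is the set of instances of the same model within distance $r$ of $\bF$.

\subsection{Basic Assumptions}\label{sec:assumptions}
\begin{assumption}[on the graph]\label{a:graph}
The graph is undirected and connected.
\end{assumption}
By relaying messages for $n$ steps, every agent can therefore learn one item from every other agent. We call this an \emph{exchange}.

\begin{assumption}[on the objective]\label{a:obj}
Each $F_i$ is twice continuously differentiable, with $\|\nabla^2F_i\|<L$ and $\nabla^2c_i\succ\lambda I$ on $\X$, where $\lambda>0$. Moreover $\|x^*\|<1$.
\end{assumption}
With the global cost, the individual $F_i$ may be degenerate or nonconvex.

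\begin{assumption}[on the local functions]\label{a:local}
The $S_k$ are i.i.d., each $f_i(\cdot,S)$ is $L_S$-Lipschitz on $\X$, and $\E[L_S^4+f_i(0,S)^4]\le M$.
\end{assumption}

\begin{assumption}[on the noise]\label{a:noise}
The array $\zeta$, the sequence $(S_k)$ and the agents' internal randomness are mutually independent. For all $i$ and $k$, we have $\E\zeta_{i,k}^4\le M$ and $\operatorname{Var}f_i(x^*,S)+\E\zeta_{i,k}^2\le\sigma_i^2$, where $\sigma_i>0$.
\end{assumption}
The $\zeta_{i,k}$ need not be centered and may depend on one another in any way. We call $(\zeta,(S_k))$ the \emph{environment}. The agents know $n,\lambda,L,M$ and the $\sigma_i$. Compared with \citet{mhanna}, we use a bounded action set in place of the hypothesis of bounded iterates, and we ask for fourth moments.

The constant that governs the regret is
\begin{equation}\label{eq:Gamma}
\Gamma(\bF)=\min_{(A_1,\dots,A_n)\in\mathcal A}\ \sum_{i=1}^n\sigma_i\,\big\|Q^{1/2}A_iQ_i^{1/2}\big\|_* .
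\end{equation}
In \SG\ and \SL, the set $\mathcal A$ consists of all $d\times d$ matrices with $\sum_iA_iH_i=I$. In \UG, it contains only the equal weights $A_i=(nH)^{-1}$.

\begin{lemma}\label{lem:dual}
In \UG, $\Gamma=\frac d{\sqrt n}\sum_i\sigma_i$. In \SG\ and \SL,
\begin{equation}\label{eq:dual}
\Gamma=\max\big\{\tr Y:\ \|Q_i^{-1/2}H_iYQ^{-1/2}\|\le\sigma_i\ \text{ for all } i\big\}.
\end{equation}
\end{lemma}
Proof: See Appendix~\ref{app:dual}.

\section{Curvature-Weighted One-Point Method}
The following calculation motivates the method. Let agent $i$ perturb a point $p$ near $x^*$, with perturbations whose outer products sum to $\alpha V_i$. This costs $\frac\alpha2\tr(Q_iV_i)$ and yields an estimate $\hat g_i$ of $\nabla F_i(p)$ with covariance $\sigma_i^2V_i^{-1}/\alpha$. With a shared optimum, $\nabla F_i(p)\approx H_i(p-x^*)$. Hence $p-\sum_iA_i\hat g_i$ estimates $x^*$ whenever $\sum_iA_iH_i=I$. If all agents then play this estimate for $K$ steps, and $\alpha=\sqrt K$, the total cost is about
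\[
\frac{\sqrt K}2\sum_i\Big[\tr(Q_iV_i)+\sigma_i^2\tr(QA_iV_i^{-1}A_i^T)\Big].
\]
Minimizing over the $V_i$ gives the objective of \eqref{eq:Gamma}, times $\sqrt K$. Tracking the average gradient corresponds to equal weights. Matrix weights let each direction be explored by the agents that measure it most cheaply.

\subsection{The 1P-CW Algorithm}
The algorithm has an accuracy parameter $\phi\in(0,1/(4n)]$. Let $\mathcal H$ be the compact convex set of tuples $\bH=(H_i)$ of symmetric matrices with $\|H_i\|\le L$ and $Q_i\succeq\lambda I$, where $H$, $Q_i$ and $Q$ are formed from $\bH$ as above. The \emph{design} at $\bH\in\mathcal H$ is
\begin{equation}\label{eq:design}
\begin{split}
(A_i)&=\arg\min_{\mathcal A}\ \sum_i\sigma_i\|B_i\|_*+\phi\sum_i\|A_i\|_F^2,\qquad B_i=Q^{1/2}A_iQ_i^{1/2},\\
V_i&=\sigma_iQ_i^{-1/2}\big((B_i^TB_i)^{1/2}+\phi I\big)Q_i^{-1/2}.
\end{split}
\end{equation}

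Below, $\Phi$ is uniform on $\{-1,1\}^d$ and $\Psi$ is uniform on $\{-1,0,1\}^d$. Both are drawn anew by each agent at each step. Define the matrix $\mathsf K(\Psi)$ by $\mathsf K_{aa}=9\Psi_a^2-6$ and $\mathsf K_{ab}=\frac94\Psi_a\Psi_b$ for $a\ne b$. Then $\E[\mathsf K(\Psi)q(\Psi)]=\nabla^2q$ for every polynomial $q$ of degree at most two.

A \emph{sweep} has a time scale $t$ and a budget $\alpha\in[\phi\sqrt t/4,\,2\sqrt t]$. With $m=\lceil\phi^4t\rceil$, it has three phases.
\begin{enumerate}
\item \textbf{Pilot.} Set $x_1=0$. For $l=1,\dots,m$, agent $i$ plays $x_l+h_l\Phi_i$ with $h_l=l^{-1/4}/\sqrt d$, observes $y_i$ and forms $\Phi_iy_i/h_l$. The agents exchange these vectors while playing $x_l$, and compute their mean $\bar g_l$. The next point $x_{l+1}$ is the projection of $x_l-\bar g_l/(\lambda l)$ on the closed unit ball. Put $p=x_{m+1}$.
\item \textbf{Curvature.} For $m'=\lceil\sqrt t\rceil$ steps, agent $i$ plays $p+h\Psi_{i,k}$ with $h=t^{-1/16}/\sqrt d$, and it forms
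\[
\tilde H_i=\frac1{m'h^2}\sum_k\mathsf K(\Psi_{i,k})\,y_{i,k}.
\]
The agents exchange these matrices while playing $p$. They project the tuple on $\mathcal H$ in Frobenius norm to get $\hat\bH$, and compute the design $(A_i,V_i)$ at $\hat\bH$.
\item \textbf{Probing.} For $m$ steps, agent $i$ plays $p+\gamma V_i^{1/2}\Phi_{i,k}$ with $\gamma=\sqrt{\alpha/m}$. With $\bar y_i$ the mean of its $m$ observations, it forms
\[
\hat g_i=\frac1{m\gamma}V_i^{-1/2}\sum_k\Phi_{i,k}(y_{i,k}-\bar y_i).
\]
After an exchange, during which they play $p$, all agents hold $\tilde x=p-\sum_iA_i\hat g_i$.
\end{enumerate}
A sweep takes $(n+2)m+m'+2n$ steps. Fix an integer $t_1$, depending on $\phi$ and the known parameters, such that for $t\ge t_1$ this is at most $\phi t/2$ and all probes lie in $\X$.

If the horizon $K\ge t_1$ is known, the agents run one sweep with $t=K$ and $\alpha=\sqrt K$, and then play $\Pi_\X\tilde x$.

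In the anytime version, let $t_{j+1}=\lceil(1+\phi)t_j\rceil$, $I_0=0$, $I_j=\sqrt{2t_j}$ and $\alpha_j=I_j-I_{j-1}$. The agents play $0$ until time $t_1$. During $(t_j,t_{j+1}]$, they run a sweep with parameters $(t_j,\alpha_j)$ and output $\tilde x_j$. For the rest of that interval they play $\Pi_\X\hat x_j$, where
\[
\hat x_j=\frac1{I_j}\sum_{l\le j}\alpha_l\tilde x_l .
\]

\subsection{Convergence Results}\label{sec:conv}
To obtain bounds that are uniform near an instance, we fix a reference instance $\bF^\circ$ and run the algorithm on an instance $\bF$. In the analysis of the algorithm, $H_i,Q_i,Q,\Gamma$ belong to $\bF^\circ$, while $x^*$ belongs to $\bF$. Constants $C$ depend only on $n,d,\lambda,L,M,(\sigma_i)$, and constants $C_\phi$ may also depend on $\phi$. We write $o(1)$ for a quantity that is bounded by $C_\phi$ and tends to zero, uniformly in the environment, as $t\to\infty$ and $\bF\to\bF^\circ$ with $\phi$ fixed. We abbreviate $\Gamma_\phi=\Gamma+C\phi$.

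\begin{lemma}\label{lem:sweep}
Under Assumptions \ref{a:graph}--\ref{a:noise}, the regret incurred during a sweep is at most
\[
\tfrac12\Gamma_\phi\,\alpha+(C\phi^2+o(1))\sqrt t .
\]
Its output satisfies $\tilde x-x^*=N+\Delta$, where
\[
\E\|N\|_Q^2\le\frac{\Gamma_\phi+o(1)}{\alpha},\qquad\|N\|_4\le C_\phi t^{-1/4},\qquad\|\Delta\|_2=o(1)\,t^{-1/4}.
\]
The vector $N$ is a function of the environment and of the perturbations drawn up to the end of the sweep. It has mean zero given the environment and the perturbations drawn before the probing phase.
\end{lemma}
Proof: See Appendix~\ref{app:sweep}.

\subsection{Regret Bound}
\begin{theorem}\label{th:upper}
Fix one of the three models and let Assumptions \ref{a:graph}--\ref{a:noise} hold. For every $\varepsilon>0$ there is a $\phi>0$, depending only on $\varepsilon,n,d,\lambda,L,M,(\sigma_i)$, with the following property. For every instance $\bF^\circ$, every sequence of instances $\bF^{(K)}\to\bF^\circ$ and any environments, 1P-CW satisfies
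\[
\limsup_{K\to\infty}\frac{R_K(\bF^{(K)})}{\sqrt K}\le
\begin{cases}\Gamma(\bF^\circ)+\varepsilon&\text{with a known horizon},\\ \sqrt2\,\Gamma(\bF^\circ)+\varepsilon&\text{in the anytime version.}\end{cases}
\]
\end{theorem}
Proof: See Appendix~\ref{app:upper}.

\medskip
For a fixed instance, the agents need not know whether the optimum is shared.

\begin{corollary}\label{cor:test}
Consider the global cost under Assumptions \ref{a:graph}--\ref{a:noise}. For every $\varepsilon>0$, a single variant of 1P-CW satisfies the bounds of Theorem~\ref{th:upper} for every constant sequence $\bF^{(K)}=\bF^\circ$. The constant $\Gamma$ is that of \SG\ if $\bF^\circ$ has a shared optimum, and that of \UG\ otherwise.
\end{corollary}
Proof: See Appendix~\ref{app:test}.

\subsection{Lower Bounds}
Here an algorithm may be any controller that sees all past observations of all agents and knows the reference instance. We take $f_i=F_i$ and centered Gaussian noise $\zeta_{i,k}$ of variance $\sigma_i^2$, independent across agents. This satisfies Assumptions \ref{a:local} and \ref{a:noise} when $M$ is large enough.

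\begin{theorem}\label{th:lower}
Fix one of the three models, an instance $\bF^\circ$ satisfying Assumption~\ref{a:obj}, and $r>0$. Let $\Gamma=\Gamma(\bF^\circ)$.
\begin{enumerate}
\item[(a)] If the noise is independent in time, then for all algorithms, even ones that depend on $K$,
\[
\liminf_{K\to\infty}\ \sup_{\bF\in\mathcal B_r(\bF^\circ)}\frac{R_K(\bF)}{\sqrt K}\ge\Gamma .
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there is a noise whose correlations in time are at most $\varepsilon$, for which the following holds. For every anytime algorithm, some $\bF\in\mathcal B_r(\bF^\circ)$ with $\Gamma(\bF)=\Gamma$ satisfies
\[
\limsup_{K\to\infty}\frac{R_K(\bF)}{\sqrt K}\ge(1-\varepsilon)\sqrt2\,\Gamma .
\]
\item[(c)] For every $\varepsilon\in(0,1)$ there is a number $d_0(\varepsilon)$ such that the conclusion of (b) holds for noise independent in time, provided that the $\sigma_i$ are equal, all $H_i\succeq0$, and $d\ge d_0(\varepsilon)n^2$.
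\end{enumerate}
\end{theorem}
Proof: See Appendix~\ref{app:lower}.

\medskip
Theorems \ref{th:upper} and \ref{th:lower} show that $\Gamma$ and $\sqrt2\,\Gamma$ are the exact locally minimax constants, with and without knowledge of the horizon, over the environments of Assumptions \ref{a:local} and \ref{a:noise}. Part (a) can be applied in \UG\ at an instance whose optimum happens to be shared. Hence a method whose guarantee is uniform over nearby unrestricted instances cannot improve on the constant of equal weights.

\subsection{The Value of Heterogeneity}
Suppose that all $\sigma_i=\sigma$ and all $H_i\succeq0$. Let $\lambda_{i1}\ge\dots\ge\lambda_{id}$ be the eigenvalues of $H^{-1}H_i$, and define
\[
\deff=\frac1n\sum_{i=1}^n\sum_{j=1}^d\min\{1,\lambda_{ij}\}.
\]

\begin{theorem}\label{th:value}
Under these conditions, $\Gamma=\sigma d\sqrt n$ in \UG, while
\[
\frac{\sigma d}{\sqrt n}\le\Gamma\le\sigma\,\deff\sqrt n\quad\text{in \SG},\qquad\qquad
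\sigma d\le\Gamma\le\sigma\sqrt{n\,d\,\deff}\quad\text{in \SL}.
\]
Moreover $\deff\le\frac1n\sum_i\operatorname{rank}H_i$, and $\deff<d$ unless all the $H_i$ are equal. If they are equal, then $\Gamma=\sigma d\sqrt n$ in every model.
\end{theorem}
Proof: See Appendix~\ref{app:value}.

\medskip
A central learner that averages $n$ independent measurements at a common point is a single agent with noise level $\sigma/\sqrt n$. By Theorem~\ref{th:lower}(a), its regret is at least $\sigma d\sqrt{K/n}$ to leading order. Under the conditions of Theorem~\ref{th:value}, a network with a shared optimum thus has a strictly smaller constant per agent as soon as two of its Hessians differ.

\section{Examples}
We evaluate \eqref{eq:dual} in two cases with $\sigma_i=\sigma$.

\paragraph{One dimension.} For $d=1$ and $H_i>0$,
\[
\Gamma=\sigma\sqrt n\,\frac{H}{\max_iH_i}\quad\text{in \SG},\qquad\Gamma=\sigma\sqrt{\frac{nH}{\max_iH_i}}\quad\text{in \SL}.
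\]
It is optimal to leave all exploration to the agent with the largest curvature.

\paragraph{Agents that each see a few features.} Let $F_i(x)=\frac12\|P_i(x-x^*)\|^2$, where the $P_i$ are orthogonal projections of rank $r$ with $\sum_iP_i=\frac{nr}dI$. The agents do not know the $P_i$. In \SG, the matrix $Y=\sigma\sqrt n\,\frac rdI$ is feasible and $\deff=r$, so
\[
\Gamma=\sigma r\sqrt n .
\]
The regret per agent has leading term $\sigma r\sqrt{K/n}$, whatever the dimension. For \SL, replace $P_i$ by $P_i+\delta I$ in the Hessians. The largest feasible multiple of $I$, together with Theorem~\ref{th:value}, shows that $\Gamma\to\sigma\sqrt{ndr}$ as $\delta\to0$. When $nr=d$, these values equal the lower bounds of Theorem~\ref{th:value}. In that case, under local costs, the whole network has in the limit the regret of a single agent. For $n=d=100$ and $r=1$, the constant $\Gamma/(n\sigma)$ is $10$ in \UG, tends to $1$ in \SL, and is $0.1$ in \SG.

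\section{Conclusion}
For losses with continuous Hessians and a strongly convex cost, we found the leading term of the regret of distributed one-point optimization. With a shared optimum, it is set by the way the local curvatures complement each other, and it can be far below the regret of a central learner. Two questions remain open. We do not bound the time after which the leading term dominates; this time depends on $n$, $d$, the conditioning and the continuity of the Hessians. For noise independent in time and small $d/n^2$, we only locate the anytime constant between $\Gamma$ and $\sqrt2\,\Gamma$.

\appendix
\section{The Regret Constant}
\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}
In \UG, $Q^{1/2}(nH)^{-1}H^{1/2}=I/\sqrt n$, which gives the formula. In the other models, \eqref{eq:Gamma} minimizes a norm over a nonempty affine subspace, so strong duality holds and both optima are attained. The Lagrangian is
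\[
\tr Y+\sum_i\Big[\sigma_i\|B_i\|_*-\tr\big(Q_i^{-1/2}H_iYQ^{-1/2}B_i\big)\Big],\qquad B_i=Q^{1/2}A_iQ_i^{1/2}.
\]
The operator norm is dual to the nuclear norm. Hence the infimum over the $B_i$ equals $\tr Y$ under the constraints of \eqref{eq:dual}, and $-\infty$ otherwise. \qed

\subsection{Proof of Theorem \ref{th:value}}\label{app:value}
Put $\bar H_i=H^{-1/2}H_iH^{-1/2}$ and $Z=H^{1/2}YH^{-1/2}/(\sigma\sqrt n)$. Then $\frac1n\sum_i\bar H_i=I$ and $\tr Y=\sigma\sqrt n\tr Z$. The constraints of \eqref{eq:dual} become $\|\bar H_iZ\|\le1$ in \SG\ and $\|\bar H_i^{1/2}Z\|\le1$ in \SL. Averaging $\bar H_iZ$ in the first case, and $Z^T\bar H_iZ$ in the second, gives $\|Z\|\le1$. That is,
\begin{equation}\label{eq:Ynorm}
\|Q^{1/2}YQ^{-1/2}\|\le\sigma\sqrt n .
\end{equation}

The $j$th singular value of $\bar H_iZ$ is therefore at most $\min\{1,\lambda_{ij}\}$ in \SG. In \SL, it is at most $\min\{\lambda_{ij},\sqrt{\lambda_{ij}}\}=\sqrt{\lambda_{ij}\min\{1,\lambda_{ij}\}}$. Now
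\[
\tr Z=\frac1n\sum_i\tr(\bar H_iZ)\le\frac1n\sum_i\|\bar H_iZ\|_*,\qquad\frac1n\sum_{i,j}\lambda_{ij}=d .
\]
This gives $\tr Z\le\deff$ in \SG\ and, by Cauchy--Schwarz, $\tr Z\le\sqrt{d\,\deff}$ in \SL.

Since $\bar H_i\preceq nI$, the matrices $Z=I/n$ and $Z=I/\sqrt n$ are feasible in the respective models, which gives the lower bounds. The rank bound is immediate. If $\deff=d$, then all $\lambda_{ij}\ge1$; as their mean is $1$, all $\bar H_i=I$. In that case $Z=I$ is feasible. \qed

\subsection{Properties of the Design}\label{app:design}
The minimizer in \eqref{eq:design} is unique by strict convexity. The equal weights are feasible and have objective at most $C$, with or without the penalty. So the minimizers of \eqref{eq:design} and \eqref{eq:Gamma} satisfy $\|A_i\|\le C$. Comparing the two gives $\sum_i\sigma_i\|B_i\|_*\le\Gamma+C\phi$. Also $(\phi/C)I\preceq V_i\preceq CI$, and direct substitution yields
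\[
\tr(Q_iV_i)=\sigma_i(\|B_i\|_*+\phi d),\qquad\sigma_i^2\tr(QA_iV_i^{-1}A_i^T)\le\sigma_i\|B_i\|_* .
\]
The design at $\bH$ therefore satisfies
\begin{equation}\label{eq:designcost}
\sum_i\tr(Q_iV_i)\le\Gamma_\phi,\qquad\sum_i\sigma_i^2\tr(QA_iV_i^{-1}A_i^T)\le\Gamma_\phi .
\end{equation}

The design is continuous in $\bH$. This is clear in \UG. Otherwise, let $\bH'\to\bH$ and let $(A_i)$ be feasible at $\bH$. Then the matrices $A_i+(I-\sum_jA_jH_j')(nH')^{-1}$ are feasible at $\bH'$ and tend to $A_i$. Every limit point of the minimizers at $\bH'$ is thus a minimizer at $\bH$, and uniqueness gives continuity.

\section{Estimated Gradient: Proof of Lemma \ref{lem:sweep}}\label{app:sweep}
We use the conventions of Section~\ref{sec:conv}. Let $\mathcal G_k$ be generated by the whole array $\zeta$, together with the values of $S$ and the perturbations before step $k$. By Assumptions \ref{a:local} and \ref{a:noise}, $\|y_{i,k}\|_4\le C$ and $\|\nabla F_i\|\le C$. Define
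\[
\Omega(s)=\max_i\sup_{\|x-x^*\|\le s}\|\nabla^2F_i(x)-H_i\|\quad(s\le1),\qquad\Omega(s)=2L\quad(s>1).
\]
Then $\Omega\le2L$. The minimizer of $\bF$ tends to that of $\bF^\circ$, and the Hessians of $\bF^\circ$ are continuous. Hence $\|\Omega(s)\|_4=o(1)$ for any random $s\ge0$ with $\E s=o(1)$. In each model $\nabla c_i(x^*)=0$, so for all $x\in\R^d$,
\begin{equation}\label{eq:taylor}
0\le c_i(\Pi_\X x)-c_i(x^*)\le\tfrac12\|x-x^*\|_{Q_i}^2+\tfrac12\Omega(\|x-x^*\|)\,\|x-x^*\|^2 .
\end{equation}

\subsection{The Pilot}
Let $e_l=x_l-x^*$, $a_l=1/(\lambda l)$ and $U_l=\E\|e_l\|^4\le16$. Squaring the inequality $\|e_{l+1}\|^2\le\|e_l-a_l\bar g_l\|^2$ gives
\[
\|e_{l+1}\|^4\le\|e_l\|^4-4a_l\|e_l\|^2\langle\bar g_l,e_l\rangle+10a_l^2\|e_l\|^2\|\bar g_l\|^2+2a_l^4\|\bar g_l\|^4 .
\]
We have $\E\Phi=0$ and $\E\Phi\Phi^T=I$. Given $\mathcal G_k$ at the step of the query, the mean of $\bar g_l$ is therefore $\nabla\F(x_l)+O(h_l)$. Also $\|\bar g_l\|_4\le C/h_l$. Strong convexity, H\"older's inequality and Young's inequality now give
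\[
U_{l+1}\le\Big(1-\frac4l\Big)U_l+Cl^{-5/4}U_l^{3/4}+Cl^{-3/2}U_l^{1/2}+Cl^{-3}\le\Big(1-\frac2l\Big)U_l+\frac C{l^2}.
\]
By induction from $l=2$, $U_l\le C/l$. By \eqref{eq:taylor}, the regret of the pilot is at most $C\sum_{l\le m}l^{-1/2}\le C\sqrt m$. The error $e=p-x^*$ satisfies
\begin{equation}\label{eq:pilot}
\|e\|_4\le Cm^{-1/4}\le C_\phi t^{-1/4}.
\end{equation}

\subsection{The Curvature Estimate}
Since $\E\mathsf K(\Psi)=0$, Taylor's formula at $p$ gives
\[
h^{-2}\,\E[\mathsf K(\Psi_{i,k})y_{i,k}\mid\mathcal G_k]=h^{-2}\,\E_\Psi[\mathsf K(\Psi)F_i(p+h\Psi)]=H_i+O\big(\Omega(\|e\|+h\sqrt d)\big).
\]
The deviations from these conditional means are martingale differences. They contribute at most $C(m'h^4)^{-1/2}\le Ct^{-1/8}$ to $\|\tilde H_i-H_i\|_2$. Projection on $\mathcal H$ does not increase the Frobenius error and makes it bounded, so
\begin{equation}\label{eq:hess}
\|\hat H_i-H_i\|_4=o(1).
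\end{equation}
By Appendix~\ref{app:design}, the computed design is bounded and converges in probability to the design at $\bH$. The regret of this phase and of the two later exchanges is at most $C(m'+2n)(h^2+\E\|e\|^2)=o(1)\sqrt t$.

\subsection{The Probes}
All probes lie within distance $s=\|e\|+C\gamma$ of $x^*$, and $\|s\|_4\le C_\phi t^{-1/4}$. By \eqref{eq:taylor} and $\E\Phi=0$, the regret of the $m$ probing steps is at most
\[
\frac m2\E\|e\|_Q^2+\frac\alpha2\sum_i\E\tr(Q_iV_i)+Cm\,\E[\Omega(s)s^2].
\]
By \eqref{eq:pilot} and \eqref{eq:designcost}, this is at most $C\sqrt m+\frac12\Gamma_\phi\alpha+o(1)\sqrt t$. Since $\sqrt m=(\phi^2+o(1))\sqrt t$, the first claim of the lemma follows.

Fix an agent $i$ and omit its index from $\Phi_k$, $z_k$ and $y_k$. Put
\[
\eta_k=f_i(x^*,S_k)-F_i(x^*)+\zeta_{i,k},\qquad w_k=y_k-\eta_k-F_i(p).
\]
The $\eta_k$ depend on the environment only, with $\E\eta_k^2\le\sigma_i^2$ and $\|\eta_k\|_4\le C$. Further,
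\[
w_k=f_i(z_k,S_k)-f_i(x^*,S_k)+F_i(x^*)-F_i(p),
\]
so $|w_k|\le C(1+L_{S_k})s$. As $S_k$ is independent of $s$, we get $\|w_k\|_4=o(1)$. With bars denoting means over the $m$ steps,
\begin{equation}\label{eq:split}
V_i^{1/2}\hat g_i=\frac1{m\gamma}\sum_k\Phi_k(\eta_k-\bar\eta)+\frac1{m\gamma}\sum_k\Phi_kw_k-\frac{\bar\Phi\,\bar w}\gamma .
\end{equation}

The last term has $L^2$ norm at most $\|\bar\Phi\|_4\|\bar w\|_4/\gamma=o(1)\alpha^{-1/2}$. Given $\mathcal G_k$ at the start of the phase, the vectors $\Phi_kw_k$ are i.i.d. The middle term thus differs from its conditional mean by $o(1)\alpha^{-1/2}$ in $L^2$. The third moments of $\Phi$ vanish, so this conditional mean is
\[
\gamma^{-1}\E_\Phi\big[\Phi\,F_i(p+\gamma V_i^{1/2}\Phi)\big]=V_i^{1/2}\nabla F_i(p)+O(\gamma\,\Omega(s)).
\]
Also $\nabla F_i(p)=\nabla F_i(x^*)+H_ie+O(s\,\Omega(s))$, and $\|s\,\Omega(s)\|_2=o(1)t^{-1/4}$. Let $N_i$ be the first term of \eqref{eq:split}. We have shown that
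\[
\hat g_i=\nabla F_i(x^*)+H_ie+V_i^{-1/2}N_i+\Delta_i,\qquad\|\Delta_i\|_2=o(1)\,t^{-1/4}.
\]

Since $\sum_iA_i\hat H_i=I$, it follows that
\begin{equation}\label{eq:error}
\tilde x-x^*=N+\sum_iA_i(\hat H_i-H_i)e-\sum_iA_i\Delta_i-\sum_iA_i\nabla F_i(x^*),\qquad N=-\sum_iA_iV_i^{-1/2}N_i .
\end{equation}
The last sum in the first equation vanishes: in \SG\ and \SL\ each gradient is zero, and in \UG\ the weights are equal and $\nabla\F(x^*)=0$. The two middle sums form $\Delta$, and $\|\Delta\|_2=o(1)t^{-1/4}$ by \eqref{eq:pilot} and \eqref{eq:hess}.

Finally, condition on the environment and on the perturbations drawn before the probing phase. This fixes the design and the $\eta_k$. The $N_i$ are then independent and centered, with covariances $v_iI/\alpha$, where $v_i=\frac1m\sum_k(\eta_k-\bar\eta)^2\le\frac1m\sum_k\eta_k^2$. Hence
\[
\E\|N\|_Q^2=\frac1\alpha\sum_i\E\big[v_i\tr(QA_iV_i^{-1}A_i^T)\big].
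\]
Here $\E v_i\le\sigma_i^2$ and $\|v_i\|_2\le C$. The traces converge in $L^2$ to their values for the design at $\bH$. Thus \eqref{eq:designcost} gives the bound on $\E\|N\|_Q^2$. Khintchine's inequality gives $\E\|N\|^4\le C_\phi\alpha^{-2}\sum_i\E v_i^2\le C_\phi/t$. \qed

\section{Regret Analysis}
\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
Suppose that $x-x^*=N+\Delta$, with $\|N\|_4\le C_\phi t^{-1/4}$ and $\|\Delta\|_2=o(1)t^{-1/4}$. Then
\[
\E\big[\Omega(\|x-x^*\|)\|x-x^*\|^2\big]\le2\|\Omega(\|x-x^*\|)\|_2\|N\|_4^2+4L\|\Delta\|_2^2=o(1)t^{-1/2}.
\]
By \eqref{eq:taylor}, a step in which all agents play $\Pi_\X x$ has regret at most
\begin{equation}\label{eq:exploit}
\tfrac12\E\|N\|_Q^2+o(1)\,t^{-1/2}.
\end{equation}

With a known horizon, Lemma~\ref{lem:sweep} and \eqref{eq:exploit} with $t=K$ and $\alpha=\sqrt K$ give
\[
R_K\le\big(\Gamma_\phi+C\phi^2+o(1)\big)\sqrt K .
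\]

In the anytime version, each $\alpha_j$ lies in the range allowed for a sweep. Let $N^{(l)}$ and $\Delta^{(l)}$ be the error terms of sweep $l$. The $N^{(l)}$ are orthogonal by the last claim of Lemma~\ref{lem:sweep}. Therefore
\[
\E\Big\|\frac1{I_j}\sum_{l\le j}\alpha_lN^{(l)}\Big\|_Q^2=\frac1{I_j^2}\sum_{l\le j}\alpha_l^2\,\E\|N^{(l)}\|_Q^2\le\frac{\Gamma_\phi+o(1)}{I_j}.
\]
The $t_l$ grow geometrically. By the triangle inequality, this weighted mean has $L^4$ norm at most $C_\phi t_j^{-1/4}$, and the weighted mean of the $\Delta^{(l)}$ has $L^2$ norm $o(1)t_j^{-1/4}$. So \eqref{eq:exploit} applies to $\hat x_j$. For $t_J<K\le t_{J+1}$, we obtain
\[
R_K\le Ct_1+\sum_{j\le J}\Big[\frac{\Gamma_\phi}2\Big(\alpha_j+\frac{t_{j+1}-t_j}{\sqrt{2t_j}}\Big)+(C\phi^2+o(1))\sqrt{t_j}\Big].
\]
The three sums satisfy
\[
\sum_{j\le J}\alpha_j\le\sqrt{2K},\qquad\sum_{j\le J}\frac{t_{j+1}-t_j}{\sqrt{2t_j}}\le(1+\phi+o(1))\sqrt{2K},\qquad\sum_{j\le J}\sqrt{t_j}\le\frac{C\sqrt K}\phi .
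\]
Since $\Gamma\le C$, this gives $R_K\le(\sqrt2\,\Gamma+C\phi+o(1))\sqrt K$. In both cases, choose $\phi$ with $C\phi\le\varepsilon$. \qed

\subsection{Proof of Corollary \ref{cor:test}}\label{app:test}
In the curvature phase, the agents also form and exchange $\tilde g_i=\frac3{2m'h}\sum_k\Psi_{i,k}y_{i,k}$. They use the design of \SG\ if $\max_i\|\tilde g_i\|\le t^{-1/32}$, and that of \UG\ otherwise. By Taylor's formula, \eqref{eq:pilot} and Burkholder's inequality,
\[
\tilde g_i=\nabla F_i(x^*)+O(t^{-1/16})+\rho_i,\qquad\|\rho_i\|_4\le C_\phi t^{-3/16}.
\]
If the optimum is shared, the wrong design is chosen with probability tending to zero. If it is not, the wrong design is chosen with probability $O(t^{-3/4})$, where the constant depends on the instance.

In either case the design is bounded, satisfies $\sum_iA_i\hat H_i=I$, and converges in probability to the correct design. The proof of Lemma~\ref{lem:sweep} uses only one other property, namely that the last sum in \eqref{eq:error} vanishes. That sum is now bounded, and it is nonzero only on an event of probability $O(t^{-3/4})$. Its $L^2$ norm is $O(t^{-3/8})$, so it can be included in $\Delta$. The proof of Theorem~\ref{th:upper} then applies unchanged. \qed

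\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Translate the coordinates so that the minimizer of $\bF^\circ$ is $0$. We use matrices $G_i$ and $Y$ with
\begin{equation}\label{eq:cert}
\sum_iG_i=nH,\qquad\tr Y=\Gamma,\qquad\|Q_i^{-1/2}G_iYQ^{-1/2}\|\le\sigma_i .
\end{equation}
In \SG\ and \SL, take $G_i=H_i$ and a maximizer $Y$ of \eqref{eq:dual}. In \UG, take $G_i=(\sigma_i/\bar\sigma)H$ and $Y=\bar\sigma\sqrt n\,I$, where $\bar\sigma=\frac1n\sum_i\sigma_i$.

\subsection{Reduction to a Linear Model}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Let $T_i$ be the second-order Taylor polynomial of $F_i^\circ$ at $0$, and put
\[
\bar F_i(x)=F_i^\circ(x)+\chi(x/\rho)\big(T_i(x)-F_i^\circ(x)\big).
\]
The $C^2$ norm of $\bar F_i-F_i^\circ$ is at most a constant times $\sup_{\|x\|\le2\rho}\|\nabla^2F_i^\circ(x)-H_i\|$, which tends to $0$ with $\rho$. Fix a small $\rho$ and let $\psi(x)=\chi(2x/\rho)\,x$. For $\theta\in\R^d$ and $b\in\R^n$, define
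\[
F_i^{\theta,b}(x)=\bar F_i(x)-\langle G_i\theta,\psi(x)\rangle+b_i .
\]
On the ball $\|x\|\le\rho/2$, the gradient of this function is $\nabla F_i^\circ(0)+H_ix-G_i\theta$. The inequalities in Assumption~\ref{a:obj} are strict. Hence, for $(\theta,b)$ in a small cube around $0$, the instance $\bF^{\theta,b}$ belongs to the model and to $\mathcal B_r(\bF^\circ)$. Its minimizer is $\theta$ and its Hessians there are the $H_i$, so its constant is $\Gamma$.

Fix $\epsilon\in(0,1)$. After shrinking the cube, the costs of $\bF^{\theta,b}$ satisfy
\begin{equation}\label{eq:costlb}
c_i(z)-c_i(\theta)\ge\tfrac{1-\epsilon}2\,\|\psi(z)-\theta\|_{Q_i}^2\qquad\text{for all }z\in\X .
\end{equation}
Indeed, for $\|z\|\le\rho/2$ equality holds with $\epsilon=0$. For other $z$ and $\theta=0$, the left side is at least $\frac12\|\psi(z)\|_{Q_i}^2$ and at least $\lambda\rho^2/8$. Both sides change by $O(\|\theta\|)$, uniformly in $z$, so \eqref{eq:costlb} holds for small $\theta$.

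Write $u_{i,k}=\psi(z_{i,k})$. Up to the known term $\bar F_i(z_{i,k})$, the observations are
\begin{equation}\label{eq:linear}
-\langle G_i\theta,u_{i,k}\rangle+b_i+\zeta_{i,k}.
\end{equation}
Draw $(\theta,b)$ from a prior on the cube, or on a subcube, with independent coordinates. Each coordinate has density proportional to $\cos^4$, rescaled to vanish exactly at the endpoints of its interval. From now on, $\E$ includes this prior. By \eqref{eq:costlb}, the prior mean of $R_K$ is at least $\frac{1-\epsilon}2\ell_K$, where
\[
\ell_K=\sum_{k\le K}\sum_i\E\|u_{i,k}-\theta\|_{Q_i}^2 .
\]
Let $\hat\theta_K$ be the posterior mean of $\theta$ given the data up to time $K$, including the randomness of the algorithm. For $k\le K$, the vector $u_{i,k}$ is a function of these data, so
\begin{equation}\label{eq:pyth}
\E\|u_{i,k}-\theta\|_{Q_i}^2=\E\|u_{i,k}-\hat\theta_K\|_{Q_i}^2+\E\|\hat\theta_K-\theta\|_{Q_i}^2 .
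\end{equation}

\subsection{An Information Inequality}
The direction of perturbation in the next lemma may depend on all the data.

\begin{lemma}\label{lem:info}
Let $\beta\in\R^p$ have a product prior $\pi$ whose factors are Gaussian or of the $\cos^4$ form above. Suppose that we observe $\langle\varphi_\nu,\beta\rangle$ plus independent $N(0,s_\nu^2)$ noise, for finitely many adaptively chosen bounded vectors $\varphi_\nu$. Let $\hat\beta$ be the posterior mean and let $T\in\R^{d\times p}$ be fixed. Let $U\in\R^{p\times d}$ be a function of the data whose rows have norm at most $B$, with $\tr(TU)\ge c\ge0$. Then
\[
c^2\le\E\|T(\beta-\hat\beta)\|^2\Big(\E\sum_\nu\frac{\|U^T\varphi_\nu\|^2}{s_\nu^2}+B^2\,\E\tr\big(-\nabla^2\log\pi(\beta)\big)\Big),
\]
and the last expectation is finite.
\end{lemma}
\begin{proof}
The choice of each $\varphi_\nu$ depends on $\beta$ only through past observations. The posterior density $\varpi$ is thus proportional to $\pi$ times the Gaussian likelihood, and
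\[
-\nabla^2\log\varpi=\sum_\nu\frac{\varphi_\nu\varphi_\nu^T}{s_\nu^2}-\nabla^2\log\pi .
\]
The density $\varpi$ is $C^2$, and in each coordinate it has compact support or Gaussian tails. With $\xi=\nabla\log\varpi$, integration by parts gives
\[
\E_\varpi[(\beta-\hat\beta)\xi^T]=-I,\qquad\E_\varpi[\xi\xi^T]=\E_\varpi[-\nabla^2\log\varpi].
\]
The matrix $U$ is constant given the data, so $\tr(TU)=-\E_\varpi\langle T(\beta-\hat\beta),U^T\xi\rangle$. Take expectations and apply Cauchy--Schwarz. The matrix $-\nabla^2\log\pi$ is diagonal and nonnegative, which gives the term in $B^2$. Its entries are constants or multiples of $\cos^{-2}$, and so are integrable under $\pi$.
\end{proof}

We apply the lemma to \eqref{eq:linear}, with $T\beta=Q^{1/2}\theta$. Given an orthogonal projection $P$, let the rows of $U$ that correspond to $\theta$ be $W=YQ^{-1/2}P$. Given a center $a$ in the range of $\theta$, let the row that corresponds to an additive offset of agent $i$ be $a^TG_iW$. Both $P$ and $a$ may depend on the data. For an observation containing this offset, $U^T\varphi=-W^TG_i^T(u_{i,k}-a)$. By \eqref{eq:cert},
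\begin{equation}\label{eq:score}
\|U^T\varphi\|\le\sigma_i\|u_{i,k}-a\|_{Q_i},\qquad\tr(TU)=\tr(Q^{1/2}YQ^{-1/2}P).
\end{equation}
Below, $C'$ denotes constants that may depend on the construction and the prior, but not on time.

\subsection{Part (a)}
Take $\beta=(\theta,b)$, $P=I$ and $a=\hat\theta_K$. Put
\[
D=\E\|\hat\theta_K-\theta\|_Q^2,\qquad X=\sum_{k\le K}\sum_i\E\|u_{i,k}-\hat\theta_K\|_{Q_i}^2 .
\]
Lemma~\ref{lem:info} and \eqref{eq:score} give $D(X+C')\ge\Gamma^2$, and \eqref{eq:pyth} gives $\ell_K=X+KD$. By the inequality of arithmetic and geometric means, $\ell_K+C'\ge2\Gamma\sqrt K$. The prior mean of $R_K$ is thus at least $(1-\epsilon)(\Gamma\sqrt K-C'/2)$. Let $K\to\infty$ and then $\epsilon\to0$.

\subsection{Parts (b) and (c)}
Fix $q>1$. Let $\tau_0=0$ and $\tau_j=\lceil q^j\rceil$, and call $(\tau_{l-1},\tau_l]$ block $l$. For (b), fix $v\in(0,\varepsilon]$. In block $l$, let $\zeta_{i,k}=\delta_{i,l}+\zeta'_{i,k}$, with independent $\delta_{i,l}\sim N(0,v\sigma_i^2)$ and $\zeta'_{i,k}\sim N(0,(1-v)\sigma_i^2)$. For (c), the noise is independent in time.

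Suppose that an anytime algorithm has $\limsup_KR_K/\sqrt K<\varrho$ at every $(\theta,b)$ in the cube. For fixed $K$, the likelihood and the nonnegative costs are continuous in $(\theta,b)$, so $R_K$ is lower semicontinuous by Fatou's lemma. The sets
\[
\{(\theta,b):R_K\le\varrho\sqrt K\text{ for all }K\ge K_0\},\qquad K_0=1,2,\dots,
\]
are therefore closed, and they cover the cube. By Baire's theorem, one of them contains a subcube. We place the prior on this subcube. Then $\ell_K\le\Lambda\sqrt K$ for large $K$, where $\Lambda=2\varrho/(1-\epsilon)$.

Write $a_l=\hat\theta_{\tau_l}$ and $D_l=\E\|a_l-\theta\|_Q^2$. Applying \eqref{eq:pyth} in each block gives $\ell_{\tau_j}=X_j+\Sigma_j$, where
\[
X_j=\sum_{l\le j}\ \sum_{k\in\text{block }l}\ \sum_i\E\|u_{i,k}-a_l\|_{Q_i}^2,\qquad\Sigma_j=\sum_{l\le j}(\tau_l-\tau_{l-1})D_l .
\]
We show in each case that, for suitable $c>0$ and $\kappa\ge0$, as $j\to\infty$,
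\begin{equation}\label{eq:uncert}
D_j\big(X_j+(\kappa\Lambda+o(1))\sqrt{\tau_j}\big)\ge c^2 .
\end{equation}

\paragraph{Correlated noise.} Include the $\delta_{i,l}$ with $l\le j$ in $\beta$, and take $P=I$. Give $b$ zero rows in $U$, and use the center $a_l$ for the offset $\delta_{i,l}$. Lemma~\ref{lem:info} and \eqref{eq:score} yield
\[
\Gamma^2\le D_j\Big(\frac{X_j}{1-v}+C'j\Big).
\]
This is \eqref{eq:uncert} with $c=\sqrt{1-v}\,\Gamma$ and $\kappa=0$.

\paragraph{Independent noise.} Fix an integer $\mu\ge1$. Take $\beta=(\theta,b)$, and use the center $a_j$ for each $b_i$. Let $P$ project on the subspace
\[
\big\{w\in\R^d:\ (a_l-a_j)^TG_iYQ^{-1/2}w=0\ \text{ for all }i\text{ and }j-\mu<l\le j\big\},
\]
whose codimension is at most $n\mu$. For observations in these last $\mu$ blocks, the center in \eqref{eq:score} can be replaced by $a_l$, so they contribute at most $X_j$. By \eqref{eq:pyth} with $K=\tau_j$, the earlier observations contribute at most $\ell_{\tau_{j-\mu}}\le(q^{-\mu/2}\Lambda+o(1))\sqrt{\tau_j}$.

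Under the hypotheses of (c), the bound \eqref{eq:Ynorm} and the bound $\Gamma\ge\sigma d/\sqrt n$ hold in all three models. Therefore
\[
\tr(TU)\ge\Gamma-n\mu\,\sigma\sqrt n\ge\Gamma\,(1-\mu n^2/d).
\]
If $d>\mu n^2$, this proves \eqref{eq:uncert} with $c=\Gamma(1-\mu n^2/d)$ and $\kappa=q^{-\mu/2}$.

\paragraph{Conclusion.} Let $s=\liminf_j\Sigma_j/\sqrt{\tau_j}\in[0,\Lambda]$, and fix $\eta>0$. For large $j$, we have $X_j\le(\Lambda-s+\eta/2)\sqrt{\tau_j}$, so \eqref{eq:uncert} gives
\[
D_j\ge\frac{c^2}{((1+\kappa)\Lambda-s+\eta)\sqrt{\tau_j}} .
\]
Insert this in $\Sigma_j$, and use $\sum_{l\le j}(\tau_l-\tau_{l-1})/\sqrt{\tau_l}\sim(1+q^{-1/2})\sqrt{\tau_j}$. Letting $\eta\to0$, we obtain
\[
(1+q^{-1/2})\,c^2\le s\big((1+\kappa)\Lambda-s\big)\le\tfrac14(1+\kappa)^2\Lambda^2 .
\]
Equivalently,
\[
\varrho\ge\frac{(1-\epsilon)\sqrt{1+q^{-1/2}}}{1+\kappa}\,c .
\]
Choose $\epsilon$ and $q-1$ small in terms of $\varepsilon$. For (b), choose $v$ small as well. For (c), choose $\mu$ large and then $d_0(\varepsilon)$ large. The right side then exceeds $(1-\varepsilon)\sqrt2\,\Gamma$. Our supposition is therefore false for $\varrho=(1-\varepsilon)\sqrt2\,\Gamma$, which proves (b) and (c). \qed

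\end{document}
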